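\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Contract length and optimal proportional reinsurance with capital injections in the Cram\'er--Lundberg model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
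\noindent We consider a Cram\'er--Lundberg insurer that pays dividends, meets each deficit with a costly capital injection or with bankruptcy, and renews a proportional reinsurance contract every $h$ units of time. The discount rate is $q$, and the reinsurer's safety loading $\eta_2$ exceeds the insurer's. For every claim law with finite mean, we construct an optimal strategy and show that the value function is the unique viscosity solution with linear growth of a time-periodic Hamilton--Jacobi--Bellman system. No value at zero has to be prescribed. We then prove that no optimal strategy buys reinsurance if $qh\ge\log(1+2/\eta_2)$. For claims with non-decreasing mean residual life, such as exponential claims, $qh\ge\log(1+1/\eta_2)$ suffices, and this is the best bound that holds uniformly in the remaining parameters. The loss relative to continuously adjusted reinsurance is $O(h)$. This order is exact when the claims have full support and continuous reinsurance adds value.

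\section{Introduction}
This paper concerns the maximisation of discounted dividends, net of the cost of capital injections, when the retention level of a proportional reinsurance treaty can be changed only at the dates $0,h,2h,\dots$ The problem was posed by Aljaberi, Khedher and Mnif \cite{AKM}. We give an exact characterisation of its value, and we show that the length $h$ of the contracts decides whether reinsurance can be of any use.

The dividend problem goes back to De Finetti \cite{DF}. In the Cram\'er--Lundberg model, continuously adjusted reinsurance is treated by Azcue and Muler \cite{AM}, and compulsory injections by Kulenko and Schmidli \cite{KS}. The problem with optional injections and no reinsurance is solved for log-convex claim tails in \cite{GK}, with an extension in \cite{LP}, and explicitly for exponential claims in \cite{AGLW}; see also \cite{AGAS}. For reinsurance in discrete time under other criteria, see \cite{Schal}. For contracts that cannot be revised, see \cite{BC,FFT}. To our knowledge, the observation that a permanent proportional treaty does not help the shareholders goes back to the numerical studies \cite{DW,BDW}.

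The closest work is \cite{AKM}, which has two main results. The first describes the value function as a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation without time derivative. The accompanying comparison principle requires the unknown value at zero, and its proof uses the second moment of the claims. The second result gives, for exponential claims, first-order conditions for the best policy with retention $\alpha$, injection limit $a$ and dividend barrier $b$. Whether such a policy is optimal among all strategies is left undecided. Throughout, we use the bankruptcy convention of \cite[Section 4]{AKM} and \cite{AGLW,GK}; see Remark \ref{rem:model}.

Our first contribution corrects and strengthens the characterisation. The age and the retention of the running contract must be state variables. With this change, for any claim law with finite mean, the value function is the unique viscosity solution with linear growth of a time-periodic system, without boundary data, and an optimal strategy exists (Theorems \ref{th:exist}, \ref{th:visc} and \ref{th:comp}). The equation of \cite{AKM} is the one for continuously adjusted reinsurance, whose value exceeds ours by $O(h)$. If the claims have full support, then either continuous reinsurance adds no value, or the error has exact order $h$ and that equation fails for every $h>0$ (Theorem \ref{th:short}).

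Our main contribution is the solution of the reinsurance problem for long contracts. Let $q$ be the discount rate and $\eta_2$ the reinsurer's loading. For a given claim law, let $\bar h$ be the supremum of the lengths for which reinsurance increases the value for some claim intensity, injection cost and insurer's loading $\eta_1\in(0,\eta_2)$. Theorems \ref{th:long} and \ref{th:sharp} give
\begin{equation}\label{eq:main}
\frac1q\log\Big(1+\frac1{\eta_2}\Big)\ \le\ \bar h\ \le\ \frac1q\log\Big(1+\frac2{\eta_2}\Big)
\end{equation}
for every claim law with finite mean. Equality holds on the left when the mean residual life is non-decreasing. For log-convex tails and $h\ge\bar h$, it follows that an $(\alpha,a,b)$ policy with $\alpha=1$ is optimal among all strategies.

Several of our tools are classical: the first-jump operator \cite{Davis}, the treatment of state constraints \cite{Soner}, and the truncation of supersolutions \cite{AM}. The use of a value function with piecewise constant controls as an approximate supersolution comes from the diffusion literature \cite{Krylov,JPR}. The new step behind \eqref{eq:main} is a pair of scaling inequalities for the value function without reinsurance, which need not be concave.

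Section \ref{sec:problem} sets up the model. Section \ref{sec:HJB} characterises the value function, and Section \ref{sec:long} proves \eqref{eq:main}. Section \ref{sec:num} treats the numerical parameters of \cite{AKM}, and Section \ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:problem}
Let $S_t=\sum_{\tau_i\le t}U_i$ be a compound Poisson process with intensity $\lambda>0$, and let $(\mathcal F_t)$ be its augmented natural filtration. The claims are copies of a variable $U>0$ with distribution function $F$, tail $\bar F=1-F$ and mean $m<\infty$. We fix a discount rate $q>0$, an injection cost $k>1$ and loadings $0<\eta_1<\eta_2$. We put
\[
c=(1+\eta_1)\lambda m,\qquad \Delta=(\eta_2-\eta_1)\lambda m,\qquad \rho=\frac{\lambda m}{c}=\frac1{1+\eta_1},\qquad p=\lambda+q .
\]
An insurer that retains the fraction $\alpha$ of each claim has premium rate
\begin{equation}\label{eq:calpha}
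c(\alpha)=c-(1-\alpha)(1+\eta_2)\lambda m=\alpha c-(1-\alpha)\Delta .
\end{equation}
The available retentions form the interval $\cU=\{\alpha\le1: c(\alpha)\ge0\}=[\Delta/(c+\Delta),1]$.

\begin{definition}
A strategy $\pi=(\alpha,L,I,\sigma)$ consists of a predictable $\cU$-valued process $\alpha$, adapted non-decreasing c\`adl\`ag processes $L$ (dividends) and $I$ (injections) with $L_{0-}=I_{0-}=0$, and a stopping time $\sigma$ (bankruptcy). It is admissible from $x\in\R$ if $\E\int_{[0,\sigma)}\e^{-qs}\dd I_s<\infty$ and
\[
X_s=x+\int_0^sc(\alpha_r)\dd r-\sum_{\tau_i\le s}\alpha_{\tau_i}U_i-L_s+I_s\ge0\qquad\text{for all }s<\sigma .
\]
\end{definition}

Let $\Pi_0(x)$ be the set of admissible strategies. For $0<h<\infty$, let $\Pi_h(x)$ consist of those whose retention is constant on each period $(ih,(i+1)h]$, with an $\mathcal F_{ih}$-measurable value. Let $\Pi_\infty(x)$ consist of those with $\alpha\equiv1$. We define
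\[
J(x,\pi)=\E\int_{[0,\sigma)}\e^{-qs}(\mathrm dL_s-k\dd I_s),\qquad v_h(x)=\sup_{\pi\in\Pi_h(x)}J(x,\pi),\qquad 0\le h\le\infty .
\]
Thus $v_0$ is the value with continuous reinsurance, $v_\infty$ is the value without reinsurance, and $v_\infty\le v_h\le v_0$. Paying out everything until the first claim gives
\begin{equation}\label{eq:low}
v_\infty(x)\ge x+c/p,\qquad x\ge0 .
\end{equation}
From now on $0<h<\infty$. We write $V(t,x,\alpha)$ for the value when the running contract has retention $\alpha$ and age $t\in[0,h]$, so that the renewals occur at times $h-t,2h-t,\dots$ In particular $V(h,x,\alpha)=v_h(x)$.

\begin{remark}\label{rem:model}
A deficit is either covered at once or leads to bankruptcy, at the shareholders' choice. This is the convention of \cite[Section 4]{AKM}, where the injection limit $a$ is optimised. Sections 2 and 3 of \cite{AKM} instead fix $a$ and let the reserve stay in $[-a,0)$. We do not study that variant, and our statements about the equation of \cite{AKM} refer to the present convention.
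\end{remark}

We use the operator
\[
\cL^\alpha f(x)=c(\alpha)f'(x)+\lambda\E f(x-\alpha U)-pf(x).
\]
Let $\cR$ be the set of non-decreasing $k$-Lipschitz functions $f:\R\to\R_+$ such that $f(x)-x$ is non-decreasing on $\R_+=[0,\infty)$. Let $\cK$ be the set of $f\in\cR$ such that $f(x)\le x+c/q$ on $\R_+$ and
\begin{equation}\label{eq:ext}
f(x)=(f(0)+kx)^+,\qquad x\le0 .
\end{equation}
The letter $C$ denotes constants that may change from line to line.

\section{The value function for contracts of fixed length}\label{sec:HJB}
We proceed in three steps.
\begin{enumerate}
\item We construct $V$ and an optimal strategy by a fixed point argument.
\item We show that $V$ is the only solution of a time-periodic HJB system.
\item We compare this system with the stationary equation of \cite{AKM}.
\end{enumerate}

\subsection{Elementary properties and an optimal strategy}
We begin with a verification lemma.

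\begin{lemma}\label{lem:ver}
Let $W$ be continuous on $[0,h]\times\R\times\cU$, with $W(t,\cdot,\alpha)\in\cR$ and $|W(t,x,\alpha)-W(s,x,\alpha)|\le C(1+|x|)|t-s|$. Let $g$ be bounded and Lipschitz on $\R_+\times\cU$. Assume that, for all $\alpha,\beta\in\cU$,
\[
(\partial_t+\cL^\alpha)W(t,x,\alpha)\le-g(x,\alpha)\ \text{ a.e. on }(0,h)\times(0,\infty),\qquad W(0,\cdot,\beta)\le W(h,\cdot,\alpha)\ \text{ on }\R_+ .
\]
Then every admissible strategy with contracts of length $h$, started from $(t,x,\alpha)$, satisfies
\[
J(x,\pi)\le W(t,x,\alpha)-\E\int_0^\sigma \e^{-qs}g(X_s,\alpha_s)\dd s .
\]
If $W$ depends on $x$ only, this holds for all $\pi\in\Pi_0(x)$. The lemma remains true with $\cU$ replaced by $\{1\}$.
\end{lemma}

\begin{proof}
Let $\varrho$ be a smooth probability density supported in $(0,1)$, and put
\[
W_\varepsilon(t,x,\alpha)=\iint W\big((1-\varepsilon)t+\varepsilon hr,\,x+\varepsilon z,\,\alpha\big)\varrho(r)\varrho(z)\dd r\dd z .
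\]
This function is $C^1$ in $(t,x)$, belongs to $\cR$ as a function of $x$, and satisfies $|W_\varepsilon-W|\le C\varepsilon(1+|x|)$. Moreover $(\partial_t+\cL^\alpha)W_\varepsilon\le-g+C\varepsilon(1+x)$ everywhere on $[0,h]\times\R_+$.

Let $t_s$ be the age of the contract at time $s$. Apply the change of variables formula to $\e^{-qs}W_\varepsilon(t_s,X_s,\alpha_s)$ up to $\sigma\wedge T$. At a jump time we account for the claim, the injection, the dividend and the renewal in this order. At the terminal time we account for the claim only.

Since $W_\varepsilon\in\cR$ and $X\ge0$ before $\sigma$, injections and dividends contribute at most $\e^{-qs}(k\dd I_s-\mathrm dL_s)$. Each renewal contributes at most $C\varepsilon(1+X_s)$. The jump due to the $i$th claim is bounded by $kU_i$, so the compensated sum of these jumps is a martingale. The terminal value is non-negative, and $\sup_{s<\sigma\wedge T}X_s$ is integrable. Hence
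\[
\E\int_{[0,\sigma\wedge T)}\e^{-qs}\big(\mathrm dL_s-k\dd I_s+g(X_s,\alpha_s)\dd s\big)\le W(t,x,\alpha)+O(\varepsilon).
\]
Let $\varepsilon\to0$ and then $T\to\infty$. If $W$ depends on $x$ only, changes of retention contribute nothing, so they may occur at any time.
\end{proof}

\begin{theorem}\label{th:exist}
The function $V$ is continuous, $V(t,\cdot,\alpha)\in\cK$, and $v_h=\max_{\beta\in\cU}V(0,\cdot,\beta)$. There is an optimal strategy with the following properties.
\begin{enumerate}
\item At a renewal with reserve $x$, it selects a maximiser of $\beta\mapsto V(0,x,\beta)$.
\item It injects capital only to bring a negative reserve back to $0$. It does so exactly when the deficit is at most $V(t,0,\alpha)/k$, and declares bankruptcy otherwise.
\item Between consecutive claims or renewals, it pays dividends according to a maximiser in \eqref{eq:T} below, with $f=V$.
\end{enumerate}
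\end{theorem}

\begin{proof}
\emph{Step 1: the operator.} Let $\mathcal X$ be the set of continuous functions $f$ on $[0,h]\times\R\times\cU$ with $f(t,\cdot,\alpha)\in\cK$. It is complete for the uniform distance. For $f\in\mathcal X$ put
\[
\hat f=\max_\beta f(0,\cdot,\beta)\in\cK,\qquad \Gamma_f(s,y,\alpha)=c(\alpha)-py+\lambda\E f(s,y-\alpha U,\alpha).
\]
Let $\Lambda$ be the set of non-decreasing right-continuous maps $\ell:[0,h]\to[0,\infty]$. For $x\ge0$ and $\ell\in\Lambda$, let $y_s=(x+c(\alpha)(s-t)-\ell_s)^+$, $t\le s\le h$. These are exactly the reserve paths that can be produced by dividends in the absence of claims. Define
\begin{equation}\label{eq:T}
\cT f(t,x,\alpha)=x+\max_{\ell\in\Lambda}\Big\{\int_t^h\e^{-p(s-t)}\Gamma_f(s,y_s,\alpha)\dd s+\e^{-p(h-t)}\big(\hat f(y_h)-y_h\big)\Big\},
\end{equation}
and extend it to $x<0$ by \eqref{eq:ext}. By integration by parts, $x$ plus the expression in braces is the expected discounted sum of the dividends up to the next claim or renewal and of a terminal reward. This reward is $f$ after a claim and $\hat f$ at the renewal.

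Identify $\arctan\ell$ with a measure on $[0,h]$ of mass at most $\pi/2$. Weak convergence then makes $\Lambda$ compact and metrisable, and it implies convergence of $\ell_s$ for almost every $s$ and for $s=h$. So the expression in braces is jointly continuous in $(t,x,\alpha,\ell)$. It follows that the maximum is attained, that $\cT f$ is continuous, and that a maximiser can be chosen as a Borel function of $(t,x,\alpha)$.

\emph{Step 2: the fixed point.} We have $\Gamma_f\le c+\lambda c/q=pc/q$, so $\cT f\le x+c/q$ for $x\ge0$. Taking $\ell=\infty$ gives $\cT f\ge x$. Let $x'=x+d$ with $d>0$. The choice $\ell+d$ from $x'$ gives the same path as $\ell$ from $x$, so $\cT f(t,x',\alpha)\ge\cT f(t,x,\alpha)+d$.

If the same $\ell$ is used from both points, then $0\le y_s'-y_s\le d$. Thus $\Gamma_f$ increases by at most $p(k-1)d$, and $\hat f(y_h)-y_h$ by at most $(k-1)d$. Hence $\cT f(t,x',\alpha)\le\cT f(t,x,\alpha)+kd$, and $\cT$ maps $\mathcal X$ into itself.

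Next,
\[
|\cT f_1-\cT f_2|(t,x,\alpha)\le\frac\lambda p\big(1-\e^{-p(h-t)}\big)\|f_1-f_2\|_\infty+\e^{-p(h-t)}\|\hat f_1-\hat f_2\|_\infty .
\]
The right side is at most $\|f_1-f_2\|_\infty$. At $t=0$ it is at most $\gamma\|f_1-f_2\|_\infty$, where $\gamma=(\lambda+q\e^{-ph})/p\in(\lambda/p,1)$. Applying the estimate twice shows that $\cT^2$ is a $\gamma$-contraction. So $\cT$ has a unique fixed point $f$, and \eqref{eq:T} gives $f(h,\cdot,\alpha)=\hat f$.

\emph{Step 3: identification.} Fix $\alpha$ and put $Z(t,x)=f(t,x,\alpha)-x$ for $x\ge0$. Paths can be restricted and concatenated. Therefore, for $t\le r\le h$,
\begin{equation}\label{eq:dpp}
Z(t,x)=\max_{\ell}\Big\{\int_t^r\e^{-p(s-t)}\Gamma_f(s,y_s,\alpha)\dd s+\e^{-p(r-t)}Z(r,y_r)\Big\},
\end{equation}
and a maximiser in \eqref{eq:T} is a maximiser for every $r$. The path $y\equiv x$ and the bound $y_r\le x+c(r-t)$ give $|Z(t,x)-Z(r,x)|\le C(1+x)(r-t)$. The choice $\ell=0$ gives $(\partial_t+\cL^\alpha)f\le0$ at points of differentiability. Lemma \ref{lem:ver} yields $V\le f$.

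Now use the strategy in the statement, with $f$ in place of $V$ and with Borel selections. It is admissible, since $I_s\le x^-+S_s$. Iterate $f=\cT f$ with the strong Markov property. This expresses $f$ as the expected payoff up to the $n$th claim or renewal, plus the expected discounted value of $f$ at that time in case of survival. These times tend to infinity and $X_s\le x^++cs$, so the last term tends to $0$. The strategy therefore earns $f$, and $V=f$.
\end{proof}

The same proof with $\cU$ replaced by $\{1\}$ gives
\begin{equation}\label{eq:vinf}
v_\infty\in\cK,\qquad \cL^1v_\infty\le0\quad\text{a.e. on }(0,\infty).
\end{equation}

\subsection{The HJB system}
The system consists of the extension rule \eqref{eq:ext} and
\begin{align}
\max\big\{(\partial_t+\cL^\alpha)V(t,x,\alpha),\ 1-\partial_xV(t,x,\alpha)\big\}&=0,\qquad 0\le t<h,\ x\ge0,\label{eq:H1}\\
V(h,x,\alpha)&=\max_{\beta\in\cU}V(0,x,\beta).\label{eq:H2}
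\end{align}

\begin{definition}
Let $f$ be continuous on $[0,h]\times\R\times\cU$, with $|f|\le C(1+|x|)$, and let each $f(t,\cdot,\alpha)$ satisfy \eqref{eq:ext}. For a $C^1$ function $\psi(t,x)$ put
\[
H=\max\big\{\psi_t+c(\alpha)\psi_x+\lambda\E f(t,x-\alpha U,\alpha)-pf(t,x,\alpha),\ 1-\psi_x\big\}.
\]
Extrema are taken relative to $[0,h)\times\R_+$.
\begin{itemize}
\item $f$ is a subsolution if \eqref{eq:H2} holds with $\le$ and, for all $\alpha$ and $\psi$, we have $H\ge0$ at every local maximum of $f(\cdot,\cdot,\alpha)-\psi$.
\item $f$ is a supersolution if \eqref{eq:H2} holds with $\ge$ and, for all $\alpha$ and $\psi$, we have $H\le0$ at every local minimum of $f(\cdot,\cdot,\alpha)-\psi$ with $x>0$.
\end{itemize}
A viscosity solution is a function with both properties.
\end{definition}

This is the constrained notion of solution of \cite{Soner}. It prescribes no value at $x=0$.

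\begin{theorem}\label{th:visc}
The value function $V$ is a viscosity solution of \eqref{eq:H1}--\eqref{eq:H2}.
\end{theorem}

\begin{proof}
Theorem \ref{th:exist} gives \eqref{eq:H2}. We may assume that $\psi=V$ at the test point $(t,x)$.

At a local minimum with $x>0$, the monotonicity of $Z(t,\cdot)$ gives $\psi_x\ge1$. Take $\ell=0$ in \eqref{eq:dpp}, bound $V$ below by $\psi$ in the last term, divide by $r-t$ and let $r\downarrow t$. This shows that the first entry of $H$ is non-positive.

At a local maximum we may assume $\psi_x>1$. Then $Z(t,y)<Z(t,x)$ for $0\le y<x$. Let $(y_s)$ be an optimal path. By \eqref{eq:dpp} with $r=t$ we have $y_t=x$, so $y_s\to x$ as $s\downarrow t$. Put $x_r=x+c(\alpha)(r-t)$. For $r$ close to $t$,
\[
Z(r,y_r)\le Z(r,x_r)\le\psi(r,x_r)-x_r .
\]
Insert this in \eqref{eq:dpp}, divide by $r-t$ and let $r\downarrow t$. We find that the first entry of $H$ is non-negative.
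\end{proof}

\subsection{Comparison principle}
\begin{theorem}\label{th:comp}
If $V_1$ is a supersolution and $V_2$ is a subsolution, then $V_2\le V_1$. In particular, $V$ is the unique viscosity solution of \eqref{eq:H1}--\eqref{eq:H2}.
\end{theorem}

\begin{proof}
Let $D=V_2-V_1$ and $\chi(x)=\varepsilon(x+2c/q)^2$ with $\varepsilon>0$. On $\R_+$ we have $0<c\chi'\le q\chi$. Put $M=\sup_{x\ge0,\alpha}(D(h,x,\alpha)-\chi(x))^+<\infty$. We claim that
\begin{equation}\label{eq:claim}
D(t,x,\alpha)\le\chi(x)+\e^{-q(h-t)}M,\qquad x\ge0 .
\end{equation}
Given the claim, the two renewal inequalities imply $M\le\e^{-qh}M$, so $M=0$. Letting $\varepsilon\to0$ and using \eqref{eq:ext} then proves the theorem.

Suppose that \eqref{eq:claim} fails for some $\alpha$, which we fix and omit. The difference of its two sides has a maximum $\mu>0$ at a point $(t_0,x_0)$ with $t_0<h$. Let $(t_n,x_n,s_n,y_n)$ maximise
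\begin{align*}
&V_2(t,x)-V_1(s,y)-\chi(x)-\e^{-q(h-t)}M\\
&\qquad-n^2(t-s)^2-\big(n(y-x)-1\big)^2-(t-t_0)^2-(x-x_0)^2
\end{align*}
over $([0,h]\times[0,x_0+1])^2$. Testing with $(t_0,x_0,t_0,x_0+1/n)$ shows that the maximum is at least $\mu+o(1)$. So $t_n-s_n$ and $y_n-x_n$ tend to $0$, and the first line is at most $\mu+o(1)$. Hence all four squares tend to $0$. In particular, both points converge to $(t_0,x_0)$, and $y_n>x_n\ge0$ for large $n$.

Put $A_n=2n^2(t_n-s_n)$ and $B_n=-2n(n(y_n-x_n)-1)$. The supersolution property gives
\[
B_n\ge1,\qquad A_n+c(\alpha)B_n+\lambda\E V_1(s_n,y_n-\alpha U)-pV_1(s_n,y_n)\le0 .
\]
The test function for $V_2$ has time derivative $A_n+q\e^{-q(h-t_0)}M+o(1)$ and space derivative $B_n+\chi'(x_0)+o(1)$. The latter exceeds $1$ for large $n$, so the first entry of $H$ for $V_2$ is non-negative. Subtracting and letting $n\to\infty$, we get
\[
pD(t_0,x_0)-\lambda\E D(t_0,x_0-\alpha U)\le q\e^{-q(h-t_0)}M+c\chi'(x_0)\le q\big(D(t_0,x_0)-\mu\big).
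\]
For $0\le z\le x_0$ we have $D(t_0,z)\le D(t_0,x_0)$, because $\chi$ increases. For $z<0$, \eqref{eq:ext} gives $D(t_0,z)\le D(t_0,0)^+\le D(t_0,x_0)$. So the left side is at least $qD(t_0,x_0)$, a contradiction.
\end{proof}

\subsection{Relation with the stationary equation}
At the renewal dates, the equation of \cite[Theorem 3.2]{AKM} reads
\begin{equation}\label{eq:stat}
\max\Big\{\sup_{\alpha\in\cU}\cL^\alpha v(x),\ 1-v'(x),\ v'(x)-k\Big\}=0,\qquad x>0 .
\end{equation}

\begin{theorem}\label{th:short}
There is a constant $C$ such that $0\le v_0-v_h\le Ch$ on $\R$ for all $h>0$. If the support of $F$ is $\R_+$, the following also hold.
\begin{enumerate}
\item If $x\ge0$ and $v_0(x)>v_\infty(x)$, then $\inf_{0<h\le h_0}(v_0(x)-v_h(x))/h>0$ for every $h_0>0$.
\item For any $h>0$, the function $v_h$ is a viscosity solution of \eqref{eq:stat} if and only if $v_0=v_\infty$.
\end{enumerate}
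\end{theorem}

\begin{proof}
\emph{Upper bound.} Lemma \ref{lem:ver} gives $v_0\le x^++c/q$, so we may assume $h\le1$. The constants below do not depend on $h$. Write $v=v_h$ and $R_\alpha(x)=pv(x)-\lambda\E v(x-\alpha U)$. On $\R_+$, the function $R_\alpha$ is $pk$-Lipschitz and $R_\alpha\ge qv\ge qc/p$.

For $x\ge0$, taking $\ell=0$ in \eqref{eq:T} and using monotonicity gives
\begin{equation}\label{eq:nodiv}
V(t,x,\alpha)\ge\lambda\int_t^h\e^{-p(s-t)}\E V(s,x-\alpha U,\alpha)\dd s+\e^{-p(h-t)}v\big(x+c(\alpha)(h-t)\big)\ge\e^{-ph}v(x).
\end{equation}
With \eqref{eq:ext}, this implies $V(s,y,\alpha)\ge v(y)-phv(x)$ for all $y\le x$. Inserting this in \eqref{eq:nodiv} at $t=0$, we obtain
\begin{equation}\label{eq:step}
v(x+c(\alpha)h)-v(x)\le hR_\alpha(x)+Ch^2v(x)\le h(1+Ch)R_\alpha(x).
\end{equation}
Let $c_0=qc/(pk)$ and $G_0=k\wedge\min_{c(\alpha)\ge c_0}R_\alpha/c(\alpha)$. This function is $(pk/c_0)$-Lipschitz, and $c(\alpha)G_0\le R_\alpha$ for every $\alpha\in\cU$. By \eqref{eq:step}, for each $x\ge0$ there is $l\in[c_0h,ch]$ with
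\[
l\le v(x+l)-v(x)\le l\,\big(k\wedge(G_0(x)+Ch)\big).
\]
So for a large constant $C_1$, the function $G=k\wedge(G_0+C_1h)$ satisfies $G\ge1$ and $v(x+l)-v(x)\le\int_x^{x+l}G$. Chaining such steps gives $v(y)-v(x)\le\int_x^yG+kch$ for $0\le x\le y$. Define
\[
\bar v(y)=\min_{0\le x\le y}\Big\{v(x)+\int_x^yG\Big\}\quad(y\ge0),\qquad \bar v=v\quad\text{on }(-\infty,0).
\]
Then $v-kch\le\bar v\le v$ and $\bar v'\le G$. Also $\bar v'\ge1$ on $\R_+$, because $v'\ge1$ and $G\ge1$. Hence $\bar v\in\cR$, and $\cL^\alpha\bar v\le Ch$ a.e. for every $\alpha$. Lemma \ref{lem:ver} yields $v_0\le v_h+Ch/q$. Letting $h\to0$ in the integrated inequalities, we also obtain
\begin{equation}\label{eq:v0}
v_0\in\cK,\qquad \cL^\alpha v_0\le0\quad\text{a.e. on }(0,\infty),\quad\alpha\in\cU .
\end{equation}

\emph{Proof of 1.} We first show that reinsurance is costly near zero. By \eqref{eq:calpha},
\[
(\cL^\alpha v_0-\alpha\cL^1v_0)(x)=-(1-\alpha)(\Delta v_0'+qv_0)(x)+\lambda\E\big[v_0(x-\alpha U)-\alpha v_0(x-U)-(1-\alpha)v_0(x)\big].
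\]
The function $v_0$ is the sum of the convex function $(v_0(0)+k\,\cdot)^+$ and a non-increasing function that takes values in $[-kx,0]$ on $(-\infty,x]$. So the bracket is at most $(1-\alpha)kx$. With \eqref{eq:v0}, this gives
\[
\cL^\alpha v_0(x)\le-(1-\alpha)(\Delta-\lambda kx)^+ .
\]
On the other hand, \eqref{eq:vinf} gives $\cL^\alpha v_\infty\le\lambda km(1-\alpha)$. Apply Lemma \ref{lem:ver} to both functions and to the optimal strategy of Theorem \ref{th:exist}. With $e_h=v_0(x)-v_h(x)$ and $d=v_0(x)-v_\infty(x)>0$, we get
\begin{equation}\label{eq:two}
e_h\ge\E\int_0^\sigma\e^{-qs}(1-\alpha_s)(\Delta-\lambda kX_s)^+\dd s,\qquad d-e_h\le\lambda km\,\E\int_0^\sigma\e^{-qs}(1-\alpha_s)\dd s .
\end{equation}
Choose $T>0$ with $\lambda km\e^{-qT}/q\le d/2$. Let $\alpha^{(i)}$ be the retention on $(ih,(i+1)h]$, and put
\[
A=h\sum_{ih<T}\E\big[(1-\alpha^{(i)})\mathbf 1_{\{\sigma>ih\}}\big].
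\]
The second inequality in \eqref{eq:two} gives $d/2-e_h\le\lambda kmA$.

Let $h\le h_0$. Up to time $T+h_0$, the reserve is at most $B=x+c(T+h_0)$. By \eqref{eq:nodiv} and \eqref{eq:low}, all deficits below $a_0=\e^{-ph_0}c/(pk)$ are covered. The map $(y,\alpha)\mapsto\Pb(y<\alpha U<y+a_0)$ is positive and lower semicontinuous on $[0,B]\times\cU$, so it has a minimum $\nu>0$.

Condition on $\mathcal F_{ih}$, on the event $\{\sigma>ih\}$ with $ih<T$. With probability at least $\nu\lambda h\e^{-\lambda h_0}/2$, the period contains exactly one claim, which arrives in its first half and creates a deficit below $a_0$. The company then restarts from $0$ and survives the period. Its reserve stays below $\Delta/(2\lambda k)$ for a time at least $\min\{h/2,\Delta/(2\lambda kc)\}$ within the period. The first inequality in \eqref{eq:two} therefore gives $e_h\ge C_2hA$, with $C_2>0$ independent of $h\le h_0$. Thus $d/2\le e_h(1+\lambda km/(C_2h))$, which proves 1.

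\emph{Proof of 2.} If $v_h$ solves \eqref{eq:stat}, then $\cL^\alpha v_h\le0$ at its points of differentiability, for all $\alpha$. Lemma \ref{lem:ver} gives $v_h=v_0$, and part 1 gives $v_0=v_\infty$. Conversely, $v_0$ is a supersolution of \eqref{eq:stat}, by the integrated form of \eqref{eq:v0}. The function $v_\infty$ is a subsolution, by Theorem \ref{th:visc} with $\cU$ replaced by $\{1\}$. If they coincide, both equal $v_h$.
\end{proof}

\begin{remark}
We have left the entry $\partial_xV-k$ out of \eqref{eq:H1} on purpose. Because of this entry, $(v_0(0)+kx)^+$ is a subsolution of \eqref{eq:stat}. It agrees with the supersolution $v_0$ on $(-\infty,0]$ and exceeds it for large $x$. So comparison for \eqref{eq:stat} does not hold under linear growth alone, as it is stated in \cite[Theorem 3.3]{AKM}.
\end{remark}

\section{Explicit optimal policies for long contracts}\label{sec:long}
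We say that $F$ is \emph{IMRL} if $\bar F>0$ and the mean residual life $\E[U-x\mid U>x]$ is non-decreasing on $\R_+$. This holds whenever $\bar F$ is log-convex, for example for exponential laws, their mixtures, and Pareto laws on $(0,\infty)$.

In this section and the next we write $v=v_\infty$ and
\[
a=\frac{v(0)}k>0,\qquad u(x)=v(x)-(x+a)^+,\qquad K=\lim_{x\to\infty}u(x),\qquad r(x)=c-\lambda\E[U\wedge x].
\]
By \eqref{eq:vinf}, the function $u$ is non-decreasing and equals $(k-1)(x+a)^+$ for $x\le0$. Moreover
\begin{equation}\label{eq:K}
0<qK<q(K+a)\le c .
\end{equation}

\subsection{Scaling inequalities for the value function without reinsurance}
\begin{lemma}\label{lem:super}
Let $\hat b=\min\{x\ge0: qv(x)\ge r(x+a)\}$. Then $u=K$ on $[\hat b,\infty)$, and $\cL^1u\le-qK$ a.e. on $(0,\infty)$. In particular,
\begin{equation}\label{eq:sh}
cu'(x)\le\lambda\E[u(x)-u(x-U)]\qquad\text{for a.e. }x>0 .
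\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde v(x)=(x+a)^++u(x\wedge\hat b)$, which belongs to $\cR$. For a.e. $x\in(0,\hat b)$ we have $\cL^1\tilde v=\cL^1v\le0$. For $x>\hat b$,
\[
\cL^1\tilde v(x)\le r(x+a)-q\tilde v(x)\le r(\hat b+a)-qv(\hat b)\le0 .
\]
Lemma \ref{lem:ver} gives $v\le\tilde v$, so $u=K$ on $[\hat b,\infty)$. Since $u\le K$, we get $\cL^1u\le-qK$ on $(\hat b,\infty)$.

If $\hat b>0$, then $qv(\hat b)=r(\hat b+a)$. For a.e. $x\in(0,\hat b)$,
\[
\cL^1u(x)=\cL^1v(x)-r(x+a)+q(x+a)\le-r(\hat b+a)+q(\hat b+a)=-qK .
\]
Finally, \eqref{eq:sh} follows from $u\le K$.
\end{proof}

\begin{proposition}\label{prop:scale}
The following properties hold.
\begin{enumerate}
\item The function $u(x)/(x+a)$ is non-increasing on $(-a,\infty)$.
\item If $F$ is IMRL, then $(u(x)-(1-\rho)K)/x$ is non-increasing on $(0,\infty)$.
\item For any $F$, with $\xi=\eta_1/(2+\eta_1)$,
\[
\big(\alpha+(1-\alpha)\xi\big)\,u\Big(\frac{x+a}{\alpha}-a\Big)\le u(x),\qquad x\ge0,\quad 0<\alpha\le1 .
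\]
\end{enumerate}
\end{proposition}

\begin{proof}
1. The ratio is constant on $(-a,0]$. For $x\ge0$ put
\[
s(x)=\min_{0\le y\le x}\frac{u(y)}{y+a},\qquad \delta(x)=u(x)-(x+a)s(x)\ge0 .
\]
Then $u(y)\ge s(x)(y+a)$ for all real $y\le x$, so $u(x)-u(x-U)\le\delta(x)+s(x)U$. By \eqref{eq:sh} and $\lambda m<c$,
\begin{equation}\label{eq:gron}
u'\le s+\frac\lambda c\,\delta\qquad\text{a.e.}
\end{equation}
On a component of $\{\delta>0\}$, the function $s$ is constant, so $\delta'\le\lambda\delta/c$. Also $\delta$ vanishes at the left endpoint. By Gronwall's lemma there is no such component. Hence $u(x)/(x+a)=s(x)$, which is non-increasing.

2. Integrate \eqref{eq:sh} over $(y,\infty)$, and use $\int_y^\infty[u(x)-u(x-U)]\dd x=\int_0^U[K-u(y-z)]\dd z$ and $u\ge0$. This gives
\begin{equation}\label{eq:renew}
cu(y)\ge c(1-\rho)K+\lambda\int_0^yu(y-z)\bar F(z)\dd z,\qquad y\ge0 .
\end{equation}
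Fix $0<\kappa<(1-\rho)K$. Then $u(0)>\kappa$, so $(u(y)-\kappa)/y$ decreases near $0$, as $u$ is Lipschitz. For $x>0$ we now put
\[
s(x)=\min_{0<y\le x}\frac{u(y)-\kappa}{y},\qquad\delta(x)=u(x)-\kappa-xs(x)\ge0 .
\]
We have $u(z)\ge\kappa+s(x)z$ on $[0,x]$. Hence $u(x)-u(x-U)\le\delta(x)+s(x)(U\wedge x)+\kappa\mathbf 1_{\{U>x\}}$, and \eqref{eq:sh} gives
\begin{equation}\label{eq:imrl}
cu'(x)\le\lambda\delta(x)+cs(x)-\big[s(x)r(x)-\lambda\kappa\bar F(x)\big].
\end{equation}
The function
\[
\frac{r(z)}{\bar F(z)}=\frac{c-\lambda m}{\bar F(z)}+\lambda\E[U-z\mid U>z]
\]
is non-decreasing. Let $y\in(0,x]$ attain the minimum $s(x)$. Inserting $u(y)=\kappa+s(x)y$ and the lower bound for $u$ in \eqref{eq:renew}, we obtain
\[
s(x)\int_0^yr(z)\dd z\ge\lambda\kappa\int_0^y\bar F(z)\dd z\ge\lambda\kappa\frac{\bar F(x)}{r(x)}\int_0^yr(z)\dd z .
\]
So the bracket in \eqref{eq:imrl} is non-negative, and \eqref{eq:gron} holds again. Since $\delta$ vanishes near $0$, the argument of part 1 gives $\delta\equiv0$. Now let $\kappa\uparrow(1-\rho)K$.

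3. Put $\omega(z)=z^+$ for $z\le1$, and $\omega(z)=z/(1-\xi+\xi z)$ for $z\ge1$. This function is bounded and non-decreasing, concave on $\R_+$, and zero on $(-\infty,0]$. Therefore $\omega(z+d)-\omega(z)\le\omega(d)$ for all $z\in\R$ and $d\ge0$.

We also have $\omega(d)\le(1+\xi)d/(1+\xi d)$. For $d\le1$ this is clear. For $d\ge1$ it follows from $(1+\xi)(1-\xi+\xi d)=1+\xi d+\xi^2(d-1)$. Since $\rho(1+\xi)=1-\xi$, we conclude that
\begin{equation}\label{eq:omega}
\rho\,\omega(d)\le\frac{(1-\xi)d}{1+\xi d}=\omega(1+d)-1 .
\end{equation}
Fix $x\ge0$, and let $\phi(y)=u(x)\,\omega((y+a)/(x+a))$. For $y>x$ and $d=(y-x)/(x+a)$, \eqref{eq:omega} gives
\[
\frac\lambda c\E\int_x^y[\phi(z)-\phi(z-U)]\dd z=\frac\lambda c\E\int_0^U[\phi(y-z)-\phi(x-z)]\dd z\le\rho\,u(x)\omega(d)\le\phi(y)-\phi(x).
\]
Let $D=u-\phi$. Then $D(x)=0$, and $D\ge0$ on $(-\infty,x]$ by part 1. Integrating \eqref{eq:sh} over $(x,y)$ and subtracting, we get
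\begin{align*}
D(y)&\le\frac\lambda c\E\int_x^y[D(z)-D(z-U)]\dd z\\
&=\frac\lambda c\E\Big[\int_{x\vee(y-U)}^yD(z)\dd z-\int_{x-U}^{x\wedge(y-U)}D(z)\dd z\Big]\le\rho\sup_{[x,\infty)}D^+ .
\end{align*}
Since $D$ is bounded and $\rho<1$, it follows that $D\le0$ on $[x,\infty)$. Take $y=(x+a)/\alpha-a$ and note that $1/\omega(1/\alpha)=\alpha+(1-\alpha)\xi$.
\end{proof}

\subsection{The optimal retention}
The next lemma turns stationary estimates into a bound for contracts of length $h$.

\begin{lemma}\label{lem:red}
Let $w_\alpha\in\cR$, $\alpha\in\cU$, be jointly continuous in $(x,\alpha)$. Assume that, for constants $A>0$ and $B\ge0$,
\begin{equation}\label{eq:AB}
\cL^\alpha w_\alpha\le-(1-\alpha)A\ \text{ a.e. on }(0,\infty),\qquad v-(1-\alpha)B\le w_\alpha\le v\ \text{ on }\R_+ .
\end{equation}
Then, for all $x\ge0$ and $\pi\in\Pi_h(x)$,
\[
J(x,\pi)\le v(x)-\Big(A-\frac{qB}{\e^{qh}-1}\Big)\,\E\int_0^\sigma\e^{-qs}(1-\alpha_s)\dd s .
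\]
If $0\le\kappa\le K+a$ and $(v(x)-\kappa)/x$ is non-increasing on $(0,\infty)$, then such a family exists with $A=\Delta+q\kappa$ and $B=K+a-\kappa$.
\end{lemma}

\begin{proof}
Put
\[
W(t,x,\alpha)=w_\alpha(x)+(1-\alpha)B\,\frac{\e^{qt}-1}{\e^{qh}-1}.
\]
Then $W(0,\cdot,\beta)\le v\le W(h,\cdot,\alpha)$ on $\R_+$, and $(\partial_t+\cL^\alpha)W\le-(1-\alpha)(A-qB/(\e^{qh}-1))$. Lemma \ref{lem:ver} gives the first assertion.

If $T$ is an affine map with slope $1/\alpha$, then \eqref{eq:calpha} gives
\begin{equation}\label{eq:scal}
\cL^\alpha(f\circ T)=(\cL^1f)\circ T-(1-\alpha)\Delta\,(f\circ T)' .
\end{equation}
For the second assertion, take $w_\alpha(x)=\alpha v(x/\alpha)+(1-\alpha)\kappa$. The first inequality in \eqref{eq:AB} follows from \eqref{eq:scal}, \eqref{eq:vinf} and $w_\alpha'\ge1$. The bound $w_\alpha\le v$ is the assumed monotonicity. Finally, for $x\ge0$,
\[
v(x)-w_\alpha(x)=a+u(x)-\alpha\big(a+u(x/\alpha)\big)-(1-\alpha)\kappa\le(1-\alpha)(a+K-\kappa).\qedhere
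\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:long}
Let $j=1$ if $F$ is IMRL, and $j=2$ otherwise. Assume that
\[
h\ge\frac1q\log\Big(1+\frac j{\eta_2}\Big).
\]
Then there is $\delta>0$ such that
\begin{equation}\label{eq:strict}
J(x,\pi)\le v_\infty(x)-\delta\,\E\int_0^\sigma\e^{-qs}(1-\alpha_s)\dd s,\qquad x\ge0,\quad\pi\in\Pi_h(x).
\end{equation}
In particular $v_h=v_\infty$, and no optimal strategy buys reinsurance before bankruptcy.
\end{theorem}

\begin{proof}
Let $\xi=\eta_1/(j+\eta_1)$. We show that \eqref{eq:AB} can be achieved with
\[
A=\Delta+\xi qK,\qquad B=(1-\xi)K .
\]
\emph{First case: $j=1$.} Here $\xi=1-\rho$. By Proposition \ref{prop:scale}(2), the last assertion of Lemma \ref{lem:red} applies with $\kappa=a+\xi K$. It gives the required $B$ and a larger $A$.

\emph{Second case: $j=2$.} Let $Tx=(x+a)/\alpha-a$ and $\theta=\alpha+(1-\alpha)\xi$, and put
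\[
\tilde w(x)=\alpha v(Tx)+(1-\alpha)\xi u(Tx)=(x+a)^++\theta u(Tx).
\]
For $x\ge0$ we have $Tx\ge x$. So \eqref{eq:scal}, \eqref{eq:vinf} and Lemma \ref{lem:super} give $\cL^\alpha\tilde w\le-(1-\alpha)A$ a.e. on $(0,\infty)$. On $\R_+$, Proposition \ref{prop:scale}(3) gives $\tilde w\le v$, and the monotonicity of $u$ gives
\[
\tilde w\ge v-(1-\theta)K=v-(1-\alpha)B .
\]
The slope of $\tilde w$ may exceed $k$ on the negative half-line. We therefore set $w_\alpha=\tilde w$ on $\R_+$, and $w_\alpha(x)=\tilde w(0)(x+a)^+/a$ for $x<0$. By Proposition \ref{prop:scale}(1), the ratio $\tilde w(x)/(x+a)$ is non-increasing on $(-a,\infty)$. Hence $w_\alpha\le\tilde w$, so that $\cL^\alpha w_\alpha\le\cL^\alpha\tilde w$ on $(0,\infty)$. The same monotonicity gives $w_\alpha'\le\tilde w(0)/a\le v(0)/a=k$. Thus $w_\alpha\in\cR$, and \eqref{eq:AB} holds.

In both cases, \eqref{eq:K} and $\Delta>0$ imply
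\[
\frac{qB}{A}<\frac{(1-\xi)c}{\Delta+\xi c}=\frac{j(1+\eta_1)}{(j+\eta_1)(\eta_2-\eta_1)+(1+\eta_1)\eta_1}\le\frac j{\eta_2}\le\e^{qh}-1 .
\]
Lemma \ref{lem:red} now gives \eqref{eq:strict}. The equality $v_h=v_\infty$ extends to $x<0$ by \eqref{eq:ext}.
\end{proof}

We combine this with the following known result. If $\bar F$ is log-convex, the problem without reinsurance has an optimal strategy that pays dividends at a constant barrier $b^*\ge0$ and covers exactly the deficits not exceeding a constant $a^*\ge0$; see \cite{GK}, or \cite[Theorem 12]{LP} with equal cost factors. For exponential claims, $a^*$ and $b^*$ are computed in \cite{AGLW,AGAS}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item If $\bar F$ is log-convex and $qh\ge\log(1+1/\eta_2)$, then the policy $(1,a^*,b^*)$ is optimal in $\Pi_h(x)$ for every $x\ge0$.
\item For any $F$ and $x\ge0$, a strategy with a constant retention $\alpha<1$ earns strictly less than $v_\infty(x)$.
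\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from $v_h=v_\infty$. A strategy with constant retention belongs to $\Pi_h(x)$ for every $h$. So part 2 follows from \eqref{eq:strict} if $\Pb(\sigma>0)>0$, and from \eqref{eq:low} otherwise.
\end{proof}

\begin{remark}
The criterion maximised in \cite[Proposition 4.3]{AKM} is the payoff of an $(\alpha,a,b)$ policy that keeps the retention $\alpha$ for ever. By Corollary \ref{cor}(2) and the result quoted above, every maximiser has $\alpha^*=1$. The interior case of that proposition therefore never occurs.
\end{remark}

\subsection{Sharpness of the bound}
The next theorem completes the proof of \eqref{eq:main}. It also shows that the case $v_0\ne v_\infty$ of Theorem \ref{th:short} occurs for every claim law.

\begin{theorem}\label{th:sharp}
Fix any claim law $F$ with finite mean, $q>0$, $\eta_2>0$ and $0<h<q^{-1}\log(1+1/\eta_2)$. There are $\eta_1\in(0,\eta_2)$, $\lambda>0$, $k>1$ and $x>0$ such that $v_h(x)>v_\infty(x)$.
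\end{theorem}

\begin{proof}
Let $S^1$ be the claims process with unit intensity. For $\eta>0$, let $\varphi_\eta(x)$ be the probability that $x+(1+\eta)mt-S^1_t\ge0$ for all $t$. This survival probability is continuous in $x\ge0$ and non-decreasing in $\eta$, with $\varphi_\eta(0)=\eta/(1+\eta)$ and $\varphi_\eta(\infty)=1$; see \cite{AA}.

The assumption on $h$ says that $\varphi_{\eta_2}(0)<\e^{-qh}$. So we can choose first $x>0$ and then $\alpha\in(0,1)$ so small that
\begin{equation}\label{eq:gap}
\varphi_{\eta_2}(2x)<\e^{-qh}\varphi_{\eta_2/2}(x/\alpha).
\end{equation}
Put $\eta_1=\eta_2(1-\alpha/2)$. Then $c(\alpha)=\alpha(1+\eta_2/2)\lambda m$, so $\alpha\in\cU$. We take $S_t=S^1_{\lambda t}$ and $k=\lambda^2$, and let $\lambda\to\infty$.

\emph{Lower bound for $v_h$.} Fix $\varepsilon\in(0,\eta_1)$. Never inject capital. In the first period, use the retention $\alpha$ and pay no dividends. Afterwards, use no reinsurance and pay dividends at rate $(\eta_1-\varepsilon)\lambda m$ until ruin.

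The first period is survived on an event that does not depend on $\lambda$ and has probability $\varphi_{\eta_2/2}(x/\alpha)$. On this event, $X_h\to\infty$ a.s. by the law of large numbers. So the conditional probability $\varphi_\varepsilon(X_h)$ of surviving for ever tends to $1$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:lb}
\liminf_{\lambda\to\infty}\frac{v_h(x)}\lambda\ge\e^{-qh}\varphi_{\eta_2/2}(x/\alpha)\,\frac{\eta_1m}q .
\end{equation}

\emph{Upper bound for $v_\infty$.} Let $Y_t=x+ct-S_t$, $\bar Y_t=\sup_{s\le t}Y_s$ and $\Xi=q\int_0^\infty\e^{-qt}\bar Y_t\dd t\le x+c/q$. For a strategy in $\Pi_\infty(x)$, we have $L_t-I_t\le Y_t$ for $t<\sigma$. By Fubini's theorem, its pathwise payoff is at most
\[
q\int_0^\infty\e^{-qt}\bar Y_{t\wedge\sigma}\dd t-(k-1)\int_{[0,\sigma)}\e^{-qt}\dd I_t\le\Xi .
\]
Let $\tau=\inf\{t:Y_t<-x\}$. Then $\tau=\tau^1/\lambda$, where $\tau^1$ does not depend on $\lambda$ and $\Pb(\tau^1=\infty)=\varphi_{\eta_1}(2x)$.

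Consider the event $\{\tau\le1\}$. If $\sigma\le\tau$, the payoff is at most $x+c\tau$. If $\sigma>\tau$, then $I_\tau\ge x$, so the payoff is at most $x+c/q-(k-1)\e^{-q}x$. This is negative for large $\lambda$. For such $\lambda$,
\[
v_\infty(x)\le\E[\Xi;\ \tau>1]+\E[x+c\tau;\ \tau\le1].
\]
As $\lambda\to\infty$, we have $\Xi/\lambda\to\eta_1m/q$, $\mathbf 1_{\{\tau>1\}}\to\mathbf 1_{\{\tau^1=\infty\}}$ and $\tau\mathbf 1_{\{\tau\le1\}}\to0$, all almost surely and boundedly. Hence
\[
\limsup_{\lambda\to\infty}\frac{v_\infty(x)}\lambda\le\varphi_{\eta_1}(2x)\,\frac{\eta_1m}q\le\varphi_{\eta_2}(2x)\,\frac{\eta_1m}q .
\]
With \eqref{eq:gap} and \eqref{eq:lb}, this gives $v_h(x)>v_\infty(x)$ for large $\lambda$.
\end{proof}

\section{Numerical example}\label{sec:num}
The bounds \eqref{eq:main} cover the worst case. For given parameters, Lemma \ref{lem:red} can give a much shorter length. We take the values used in \cite[Section 5]{AKM}, with $U$ uniform on $[0.1,0.9]$:
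\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\eta_1$&$\eta_2$&$q$&$k$&$\lambda$&$c$&$\Delta$\\\hline
0.1&0.11&0.15&1.14&4&2.2&0.02\\\hline
\end{tabular}
\end{center}
Letting $x\downarrow0$ in \eqref{eq:vinf} and using $v'\ge1$ gives $qv(0)+\lambda\E[v(0)\wedge kU]\ge c$. The left side increases with $v(0)$. At $0.73$ it equals
\[
0.1095+4\Big(0.57-\frac{0.296^2}{1.824}\Big)<2.198 .
\]
Hence $K+a\ge v(0)>0.73$. It follows that $qv(0.8)>0.2295>0.225=r(0.8)$, so $\hat b\le0.8$.

We have $0\le u'\le k-1$, and $u=K$ on $[\hat b,\infty)$. Therefore $v(x)-xv'(x)\ge\kappa$ a.e. on $(0,\infty)$, where $\kappa=K+a-(k-1)\hat b>0.618$. So $(v(x)-\kappa)/x$ is non-increasing. Lemma \ref{lem:red} applies with $B\le0.112$ and $A\ge0.1127$, and then $qB/A<0.15<\e^{q}-1$.

For these parameters, no optimal strategy buys reinsurance when $h\ge1$. This covers the periods $1$, $3$, $6$ and $12$ simulated in \cite{AKM}. The retentions displayed there are computed from the stationary equation \eqref{eq:stat} with a prescribed value at zero.

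\section{Conclusion}\label{sec:conc}
For contracts of fixed length and any claim law with finite mean, we characterised the value function without boundary data and constructed an optimal strategy. Short contracts approximate continuous reinsurance with an error $O(h)$. Long contracts are never bought. For IMRL claims, the worst-case critical length is exactly $q^{-1}\log(1+1/\eta_2)$.

Two questions remain open. For other claim laws, \eqref{eq:main} locates the critical length only within an interval shorter than $q^{-1}\log2$. Below the critical length, we have not shown that the optimal dividends are given by a barrier, even for exponential claims.

\end{document}
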